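# ReMatch: The Optimal Rate of Server-Side Dropout Correction in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) on edge devices has to cope with clients that drop out unpredictably. Methods such as MimiC leave the clients unchanged and correct their updates at the server, on the premise that the gap between a local gradient and the central gradient varies slowly. This paper determines how well that approach can work. For nonconvex objectives, we find the optimal number of iterations, up to logarithms, for every noise level, every degree of Hessian similarity, and every vector of client availability probabilities. With $N$ equally available clients, smoothness $L$, dissimilarity $\delta$, noise $\sigma$ and initial gap $\Delta$, reaching gradient norm $\varepsilon$ requires order $\sqrt{NL\delta(1+\sigma/\varepsilon)}\,\Delta/\varepsilon^2$ uploads. This lower bound holds for every randomized server and persists when clients run local SGD. We then design an algorithm named ReMatch, which attains the bound by pairing nearby visits of the same client. As a consequence, server-side correction has a polynomial price: one more gradient per visit can reduce the number of iterations by a factor of almost $N^{1/4}$.

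**Index Terms:** Federated learning (FL), client dropout, Hessian similarity, lower bound, convergence analysis.

## 1 Introduction

Federated learning (FL) trains a shared model on data that stay with the clients [2]. In cross-device systems, a client answers only when its battery and network permit. The server therefore hears from a changing subset of clients, and the average of their updates differs from the central update, i.e., the gradient of the global loss.

Sun, Mao and Zhang [1] proposed MimiC to repair this error. Their design rests on two ideas. First, devices have few resources, so the server should do all of the correction, using updates it has already received. Second, a client's *deviation* from the central update changes more slowly than the update itself, so an old deviation stays useful for longer than an old gradient. Their convergence bound does not quantify the second idea. It also leaves open what is lost by insisting on the first.

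We answer both questions. Let the global loss be $L$-smooth and the deviations $\delta$-Lipschitz, and put $s=1+\sigma/\varepsilon$. Suppose that each of $N$ clients is active with probability $p\le1/2$ and then returns one stochastic gradient. Whenever $\delta\log^3N\lesssim Ls$, the optimal number of iterations is

$$
\Theta\!\left(\frac{\log N}{p}+\frac{\Delta}{\varepsilon^2}\left[L+\frac{Ls^2}{Np}+\frac1p\sqrt{\frac{L\delta s}{N}}\right]\right).\tag{1}
$$

The last term is the price of correcting at the server. Slowly varying deviations do help, but only through the geometric mean of $L$ and $\delta$. When $\sigma>\varepsilon$, this term scales as $\varepsilon^{-5/2}$. The paper makes the following contributions:

- We prove a lower bound for all randomized servers, with unlimited memory and personalized broadcasts. It shows that progress is limited by the number of pairs of visits that a client makes at nearby models.
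- We propose ReMatch, which attains (1) with one broadcast model per iteration and stateless clients.
- We determine the optimal rate for arbitrary probabilities $p_1,\dots,p_N$ up to logarithms. The server does not need to know them.
- We deduce a polynomial separation between one and two gradients per visit. Similarity alone or noise alone is enough to cause it.

**Organizations.** Section 2 reviews earlier work and Section 3 states the model. Section 4 proves the lower bounds. Sections 5 and 6 present and analyze ReMatch. Section 7 compares the resulting rates, and Section 8 concludes.

## 2 Related Works

**Correcting partial participation.** MIFA [3], FedVARP [4] and MimiC [1] combine fresh updates with stored ones at the server. Their finite-sum counterpart, SAGA, needs $O(N+N^{2/3}L\Delta/\varepsilon^2)$ exact gradients for $L$-smooth components [5]. SCAFFOLD [6] and FedSUM [7] also modify the local steps. SPIDER [8] and PAGE [9] replace $N^{2/3}$ by $\sqrt N$ by evaluating each sampled component at two models. The closest upper bounds under similarity are due to Jiang, Rodomanov and Stich [10]. They show that the variance of SAGA depends only on $\delta$, and they obtain a $\sqrt N\delta$ dependence using several evaluations per visit and a reliable delegate client. Our lower bound shows that this dependence is unattainable with one gradient per random visit.

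**Lower bounds for nonconvex optimization.** Carmon *et al.* [11] and Arjevani *et al.* [12] proved the optimality of gradient descent and SGD. The latter also ask what is lost when a sample can be queried only once. Peng, Tang and Jia [13] proved that $\sqrt N$ is optimal for individually smooth finite sums, and Tyurin [14] treats arbitrary prescribed computation speeds. Tovmasyan *et al.* [15] give lower bounds under similarity, including partial participation, for constant-stepsize SCAFFOLD. None of these bounds contains the last term of (1).

We use several known ideas: chain functions [11], conditioning a Gaussian matrix on adaptive products [16], normalized steps [8], nested anchors [17], and the dyadic decomposition of prefix sums [18].

## 3 System Model and Problem Setup

A server and $N\ge2$ clients minimize $f=\frac1N\sum_if_i$ over a Euclidean space, starting from $w_0=0$. A function is $L$-smooth if its gradient is $L$-Lipschitz.

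**Assumption 1.** (Smoothness) The function $f$ is $L$-smooth, and $f(0)-\inf f\le\Delta$.

**Assumption 2.** (Hessian similarity) Each $f_i-f$ is $\delta$-smooth, where $0<\delta\le L$.

**Assumption 3.** (Noise) A report $g_i(w)$ uses a fresh sample, has mean $\nabla f_i(w)$, and satisfies $\mathbb E\|g_i(w)-\nabla f_i(w)\|^2\le\sigma^2$. The value $\sigma=0$ is allowed.

**Assumption 4.** (Availability) Client $i$ is active with probability $p_i$, independently across clients and iterations. We order the clients so that $p_1\ge\dots\ge p_N>0$.

As in the convergence theorem of MimiC, the size of $\nabla f_i-\nabla f$ is unrestricted.

A *server-side algorithm* works as follows. In each iteration the server learns which clients are active, sends each of them one model, and receives one report from each. The models may depend arbitrarily on earlier iterations, the current active set, and private randomness. We call one such exchange with one client a *visit*.

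Let $T^*$ be the least number of iterations in which some server-side algorithm outputs $\hat w$ with $\Pr(\|\nabla f(\hat w)\|\le\varepsilon)\ge3/4$, for every instance in every dimension. Write

$$
H=\frac{L\Delta}{\varepsilon^2},\qquad s=1+\frac\sigma\varepsilon,\qquad\Lambda=\log_2(2N).
$$

The letters $c$ and $C$ denote positive universal constants. Throughout, $H\ge C_0$ for a large universal constant $C_0$.

## 4 Theoretical Limits of Server-Side Correction with Client Dropouts

We construct a loss with $M$ hidden directions that must be learned in order. The $j$-th direction is visible only when a scalar coordinate $z$ is near $j$. Each client adds a random mask that changes with $z$, so its old reports are of little use in interpreting a new one.

Fix nonnegative $C^\infty$ functions on $\mathbb R$ as follows:

- $\Psi$ is nondecreasing, equals $0$ on $(-\infty,1]$, and equals $1$ on $[2,\infty)$.
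- $\psi$ is nondecreasing, equals $0$ on $(-\infty,\frac12]$, has $\psi'\ge5$ on $[1,2]$, and is constant on $[3,\infty)$.
- $\phi$ is nondecreasing, with $\phi'=5$ on $[-2,2]$ and $\phi'=0$ outside $[-3,3]$.
- $\chi\le1$ equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.
- $\beta$ vanishes outside $(-1,1)$, and $\sum_{j\in\mathbb Z}\beta(z-j)=1$.

For $u,v\in\mathbb R^M$, let $a_j=\Psi(v_j)$ for $1\le j\le M$. Set $a_j=1$ for $j\le0$, $a_j=0$ for $j>M$, and $v_0=0$. Define

$$
\begin{aligned}
\Phi(z,u,v)={}&B\int_0^z\Big(1-2\sum_{j\in\mathbb Z}a_j\beta(t-j)\Big)dt-\sum_{j=1}^M\psi(v_j)\\
&-\sum_{j=1}^M\chi(z-j)\Big[(a_{j-1}+a_j)\phi(u_j)+\Psi(u_j)\big(\phi(v_{j-1})+\phi(v_j)\big)\Big].
\end{aligned}\tag{2}
$$

A model is a tuple $(z,y,x_1,\dots,x_M)$ with $y,x_j\in\mathbb R^d$. Let $\pi_r(y)=\chi(\|y\|/r)y$, and put

$$
F=\tfrac12\|y\|^2+\tfrac12\sum_j\|x_j\|^2+\Phi(z,u,v),\qquad u_j=\langle e_j,\pi_R(y)\rangle,\quad v_j=\langle q_j,\pi_R(x_j)\rangle.
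$$

Split the clients into groups $\Gamma$ of size two or three, with coefficients $(\omega_i)_{i\in\Gamma}$ equal to $(1,-1)$ or $(1,1,-2)$. For $0<\lambda\le1$, let $\rho=2Rs/\lambda$ and $r_m=2^m\rho$. The mask of group $\Gamma$ is

$$
h_\Gamma(z,y)=\lambda\sum_{m=0}^{m_*}2^{-m/4}r_m\sum_{l=0}^{M+2}\chi(z/r_m-l)\,\langle\xi_{\Gamma,m,l},\pi_{r_m}(y)\rangle.
$$

Client $i\in\Gamma$ has loss $F+\omega_ih_\Gamma$, so the average loss is $F$. Its report in iteration $t$ carries noise $(s-1)\zeta_{i,t}$ in the $y$ block. All vectors $e_j,q_j,\xi_{\Gamma,m,l},\zeta_{i,t}$ are independent $\mathcal N(0,I_d/d)$, and we collect them as the columns of a matrix $\Xi$. For a fixed horizon $T$ and any $\gamma>0$, the event $\mathcal G=\{\|\Xi^\top\Xi-I\|\le\gamma\}$ has probability tending to one as $d\to\infty$.

**Lemma 1.** *There are universal constants $B,R\ge1$ and $0<\gamma\le1/(12R)$ such that the following hold on $\mathcal G$. The function $F$ is $C_F$-smooth for a universal $C_F\ge1$, each $h_\Gamma$ is $C\lambda$-smooth, and $F(0)-\inf F\le CM$. Moreover, $\|\nabla F\|\le1$ implies $v_M>2$.*

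*Proof Sketch.* The integral in (2) pushes $z$ forward where the $a_j$ equal one and backward where they vanish. At a boundary between these cases, the last sum forces the missing $a_j$ to switch on. Appendix A gives the full proof. ∎

We now measure what the server has learned. Divide the run into *stages*, starting with stage 1. A *hit* is a visit made during stage $j$ with $|z-j|<2$. For any visit $\nu$, let

$$
\kappa_j(\nu)=\big(1+|z_\nu-j|/\rho\big)^{-3/2}.
$$

Let $D_{\Gamma,j}$ count the hits of group $\Gamma$ in stage $j$, and let

$$
Y_{\Gamma,j}=\sum_{\nu:\text{ hit of }\Gamma\text{ in stage }j}\ \ \sum_{\nu'\ne\nu:\text{ visit of }\Gamma\text{ so far}}\kappa_j(\nu').
$$

Stage $j$ ends after the first iteration in which $\sum_\Gamma\min\{D_{\Gamma,j},Y_{\Gamma,j}\}\ge c_1s^2$.

**Lemma 2.** *For a small universal $c_1>0$ and a large $m_*$, the following holds with probability tending to one as $d\to\infty$, uniformly over algorithms. If stage $M$ has not ended, then the output has $v_M\le1/2$. This remains true if reports include exact loss values.*

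*Proof Sketch.* In high dimension, the server can correlate only with combinations of columns of $\Xi$ that it has received. To isolate $e_j$, it must average out the noise and cancel the mask. The latter requires another visit of the same group at a nearby $z$. Appendix B gives the full proof. ∎

**Theorem 1.** *Under Assumptions 1–4, $T=T^*$ satisfies*

$$
T\ge cH\qquad\text{and}\qquad\sum_{i=1}^N\min\Big\{Tp_i,\ (Tp_i)^2\frac{sL}{\delta H}\Big\}\ge cHs^2.\tag{3}
$$

*The statement also holds for $N=1$.*

*Proof.* Take $M=\lfloor cH\rfloor$, $\lambda=c\delta/L$, and

$$
f_i(w)=\frac{C_F\varepsilon^2}{L}\,(F+\omega_ih_\Gamma)\Big(\frac{Lw}{C_F\varepsilon}\Big).
$$

On $\mathcal G$ this instance satisfies Assumptions 1–3, and $\|\nabla f\|\le\varepsilon$ means $\|\nabla F\|\le1$. Also $\rho\asymp sL/\delta$ and $\rho\ge2$. By Lemmas 1 and 2, for large $d$ all $M$ stages end with probability at least $2/3$. In particular, $T\ge M$.

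Let $p_\Gamma=\sum_{i\in\Gamma}p_i$. Call $\Gamma$ *rare* if $Tp_\Gamma\rho<M$, and *frequent* otherwise. Define

$$
Q=\sum_{\Gamma\text{ rare}}p_\Gamma^2,\qquad W_j(t)=\sum_{\Gamma\text{ rare}}p_\Gamma\sum_{\nu:\text{ visit of }\Gamma\text{ before }t}\kappa_j(\nu).
$$

Suppose iteration $t$ belongs to stage $j$ and $k$ clients of $\Gamma$ are active. Every hit has $\kappa_j\ge1/3$. Hence, whichever models are sent, $Y_{\Gamma,j}$ grows by at most

$$
4k\sum_{\nu:\text{ visit of }\Gamma\text{ before }t}\kappa_j(\nu)+k(k-1).
$$

Given the history before iteration $t$, the expected growth summed over rare groups is therefore at most $4W_j(t)+Q$.

A single visit cannot serve many stages, since $\sum_j\kappa_j(\nu)\le2+4\rho\le5\rho$. Thus $\mathbb E\sum_jW_j(T+1)\le5\rho TQ$. Put $W_*=60\rho TQ/M$. By Markov's inequality, with probability at least $5/6$, at least $M/2$ indices satisfy $W_j(T+1)\le W_*$.

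Let $Z$ be the number of visits by frequent groups plus the total growth of the rare groups' $Y_{\Gamma,j}$ over iterations $t$ whose stage $j$ satisfies $W_j(t)\le W_*$. With probability at least $1/2$, we have $Z\ge c_1s^2M/2$. On the other hand, since $T\ge M$,

$$
\mathbb EZ\le T\sum_{\Gamma\text{ frequent}}p_\Gamma+T(4W_*+Q)\le241\sum_\Gamma\min\Big\{Tp_\Gamma,\frac{(Tp_\Gamma)^2\rho}{M}\Big\}.
$$

As $p_\Gamma\le3\max_{i\in\Gamma}p_i$, this proves (3).

For $N=1$, omit the mask and end each stage after $c_1s^2$ hits. Lemma 2 then follows from (9) in Appendix B alone. This gives $T\ge cH$ and $Tp_1\ge cHs^2$, which imply (3) because $sL/\delta\ge1$. ∎

**Remark 1.** The first argument of the minimum in (3) counts the visits of client $i$. The second counts its pairs of visits within distance $s\varepsilon/\delta$ on a path of length $\Delta/\varepsilon$. Beyond that distance, the change in the client's deviation can exceed both the noise and the target accuracy.

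The bound also covers the clients of MimiC, MIFA and FedVARP, which take several uncorrected local steps. The proof is in Appendix C.

**Corollary 1.** *Fix $\eta_0>0$. Theorem 1 still holds if each active client runs any number of plain SGD steps from the received model, with learning rates in $[\eta_0,1/L]$, and uploads its whole trajectory.*

Finally, there is a start-up cost that does not grow with $\Delta$.

**Lemma 3.** *We have $T^*\ge c\big(\frac1{p_N}+\frac{\sigma^2}{N^2\varepsilon^2}\sum_i\frac1{p_i}\big)$. If all $p_i=p\le1/2$, then also $T^*\ge c\Lambda/p$.*

*Proof.* On $\mathbb R$, let $f_i(w)=Lw^2/2-b_iw$, where the $b_i$ have mean $\pm2\varepsilon$. A successful output identifies the sign, so the two transcript laws have total variation distance at least $1/2$.

First take $b_i=\pm2\varepsilon+\Omega(Z_i-\bar Z)$ with independent standard normal $Z_i$. Any $N-1$ of the variables $Z_i-\bar Z$ have a nondegenerate Gaussian law. As $\Omega\to\infty$, the signs therefore become indistinguishable unless every client appears. So every client must appear with probability at least $1/2$. This gives $T^*p_N\ge1/2$. For equal probabilities it gives $(1-(1-p)^{T^*})^N\ge1/2$, and hence the last claim.

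Next take $b_i=\pm2\varepsilon Np_i^{-1}/\sum_kp_k^{-1}$, with Gaussian noise of variance $\sigma^2>0$. The Kullback–Leibler divergence is at most $8\varepsilon^2N^2T^*/(\sigma^2\sum_ip_i^{-1})$, and Pinsker's inequality finishes the proof. ∎

## 5 Proposed Algorithm: ReMatch

Theorem 1 suggests using only clients that *re*turn soon after an earlier visit, and *match*ing their two reports. We describe the method for $n$ clients with a common probability $p$ and average loss $\bar f$.

The server records reports at an *anchor* model and reuses them for many steps. This creates a difficulty: the current model depends on earlier matches, and hence on which clients reported at the anchor. Using every returning client can therefore give a biased estimate. The selection rule below removes this dependence exactly.

**Polls.** To *poll at rate $a\le1/2$*, the server broadcasts one model for $\lceil2a/p\rceil$ iterations. Each client answers with probability at least $1-e^{-2a}\ge a$. The server keeps first reports only, and discards some at random so that each client is retained independently with probability exactly $a$.

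**Samplers.** A sampler has an anchor $\bar w$ and integer parameters $K,m\ge1$. Set

$$
q=\min\Big\{\frac mn,\frac1{16}\Big\},\quad E=\min\Big\{K,\Big\lfloor\frac1{16q}\Big\rfloor\Big\},\quad b=\sqrt{q/E},\quad a=Eq+\sqrt{Eq}.
$$

The sampler works in blocks of $E$ *matches*. Each block begins with a poll of $\bar w$ at rate $a$. Its $k$-th match polls the current model at rate $b$. A client retained in both polls is *selected* with probability

$$
\begin{cases}q/b&\text{if it was selected earlier in this block},\\ q/(ba_k)&\text{otherwise},\end{cases}\qquad a_k=1-\frac{1-a}{(1-q)^{k-1}}.\tag{4}
$$

These are valid probabilities, since $1\ge a_k\ge a-(k-1)q\ge q/b$.

A call $\mathrm{Diff}(w)$ runs matches at $w$ until at least $m$ selections have been made. It returns the average of $g_i(w)-g_i(\bar w)$ over these selections. A block may span several calls.

**Algorithm 1: ReMatch**

*Parameters:* step length $\ell$, tolerance $\eta$, and number of steps $M$. Let $\theta=\delta\ell/\eta$, $\tilde s=1+\sigma/\eta$, $\Lambda_n=\log_2(2n)$ and $K=\min\{M,\lceil\tilde s/\theta\rceil\}$. Let $J$ be the least nonnegative integer with $4^J\Lambda_n\tilde s^2\ge n$.

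*Server,* for $k=0,\dots,M-1$:

1. If $k=lK$ for an integer $l$, set $\bar w_l=w_k$ and do the following.
   - If $2^J$ divides $l$, broadcast $\bar w_l$ until every client has sent $\lceil\tilde s^2/n\rceil$ reports. Let $V_l$ average the first $\lceil\tilde s^2/n\rceil$ reports of every client.
   - Otherwise, let $2^j$ be the largest power of two dividing $l$. Set $V_l=V_{l-2^j}+\mathrm{Diff}(\bar w_l)$, using a new sampler with anchor $\bar w_{l-2^j}$ and parameters $(1,\lceil4^j\Lambda_n\tilde s^2\rceil)$.
   - Open a new *working sampler* with anchor $\bar w_l$ and parameters $(K,\lceil\tilde s^2\rceil)$.
2. Compute $\hat g_k=V_l+\mathrm{Diff}(w_k)$ with the working sampler, where $l=\lfloor k/K\rfloor$.
3. Set $w_{k+1}=w_k-\ell\hat g_k/\|\hat g_k\|$, or $w_{k+1}=w_k$ if $\hat g_k=0$.

Output one of $w_0,\dots,w_{M-1}$ uniformly at random.

*Client:* return one stochastic gradient at the received model.

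**Comparison with MimiC [1].** Step 2 averages the corrected updates $g_i(w_k)+c_i$ with $c_i=V_l-g_i(\bar w_l)$. This is the form of MimiC's correction variable. ReMatch applies it only when it is recent, and obtains $V_l$ from at most $J$ differences, which keeps errors from accumulating along the path.

**Practical implementations.** Clients store nothing, and each iteration uses one broadcast model. The server needs bounds on $L,\delta,\sigma,\Delta$ and access to individual reports.

## 6 Convergence of ReMatch

**Lemma 4.** *The selection indicators of a sampler are independent Bernoulli$(q)$ variables across clients and matches.*

*Proof.* Different clients and blocks use independent randomness, so fix one of each. Suppose the first $k-1$ indicators are independent Bernoulli$(q)$. If one of them equals one, the client was retained at the anchor, and its next indicator equals one with probability $b\cdot q/b=q$.

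All of them vanish with probability $(1-q)^{k-1}$. This event contains the event, of probability $1-a$, that the client was not retained at the anchor. The conditional probability of having been retained is therefore $a_k$. The next indicator then equals one with probability $a_k\cdot b\cdot q/(ba_k)=q$. ∎

In the next two lemmas, each $f_i-\bar f$ is $\delta$-smooth. The models given to a procedure may depend on its earlier outputs and on randomness independent of it.

**Lemma 5.** *Suppose a sampler receives at most $K$ calls, each within distance $r$ of its anchor. Then each call satisfies*

$$
\mathbb E\big\|\mathrm{Diff}(w)-\nabla\bar f(w)+\nabla\bar f(\bar w)\big\|^2\le9(\delta^2r^2+\sigma^2)/m.
$$

*The first call is conditionally unbiased. The expected total number of iterations is at most $C\big(K+(\sqrt{Km/n}+Km/n)/p\big)$.*

We call Steps 1 and 2 of Algorithm 1 the *tracker*.

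**Lemma 6.** *If $\theta\le1$ and $\|w_{k+1}-w_k\|\le\ell$ for all $k$, then the tracker satisfies $\mathbb E\|\hat g_k-\nabla\bar f(w_k)\|\le14\eta$. Its expected number of iterations is at most*

$$
C\left[\frac{\Lambda_n}{p}+M\left(1+\frac{\tilde s^2}{np}+\frac1p\sqrt{\frac{\theta\tilde s}{n}}+\frac{\theta\Lambda_n^{3/2}}{p\sqrt n}\right)\right].\tag{5}
$$

*Proof Sketch.* By Lemma 4, a sampler behaves as if fresh random clients reported at both models. The cost of the anchor poll is shared by $K$ steps, which produces the square root in Lemma 5. Appendix D proves both lemmas. ∎

**Theorem 2.** *Suppose all $p_i=p\le1/2$, and let*

$$
\mathcal T_0=\frac\Lambda p+\frac\Delta{\varepsilon^2}\left[L+\frac{Ls^2}{Np}+\frac1p\sqrt{\frac{L\delta s}{N}}\right].
$$

*Then*

$$
c\,\mathcal T_0\le T^*\le C\left(\mathcal T_0+\frac{\delta\Delta\Lambda^{3/2}}{\varepsilon^2p\sqrt N}\right).
$$

*In particular, $T^*=\Theta(\mathcal T_0)$ whenever $\delta\Lambda^3\le Ls$.*

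*Proof.* The lower bound follows from Theorem 1 and Lemma 3. For the upper bound, smoothness and Step 3 give

$$
f(w_{k+1})\le f(w_k)-\ell\|\nabla f(w_k)\|+2\ell\|\hat g_k-\nabla f(w_k)\|+L\ell^2/2.
$$

Summing over $k$ yields

$$
\mathbb E\|\nabla f(\hat w)\|\le\frac{\Delta}{\ell M}+2\max_k\mathbb E\|\hat g_k-\nabla f(w_k)\|+\frac{L\ell}2.\tag{6}
$$

Take $\eta=c\varepsilon$, $\ell=\eta/L$ and $M=\lceil\Delta/(\ell\eta)\rceil$. By Lemma 6, the right side of (6) is at most $\varepsilon/20$. Here $\theta=\delta/L$ and $M\le CH$, so (5) is at most the stated upper bound. Stop the run at twenty times the bound (5). Two applications of Markov's inequality give success probability at least $0.9$. ∎

With unequal probabilities, the clients play two roles. The most available ones follow the part of the loss that all clients share. The least available ones must still report often enough to keep their own deviations up to date. Let $\delta_k=k\delta/N$ and $s_k=1+k\sigma/(N\varepsilon)$. The two costs are

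$$
\mathcal A=\min_{1\le k\le N}\frac1{p_k}\left(\frac{Ls^2}k+\sqrt{\frac{L\delta s}k}\right),\qquad
\mathcal B=\max_{1\le k\le N}\frac{\delta_k}{p_{N+1-k}}\left(\frac{s_k^2}k+\sqrt{\frac{s_k}k}\right).
$$

**Theorem 3.** *For every $p_1,\dots,p_N$, we have $c\,\mathcal T/\Lambda\le T^*\le C\Lambda^C\mathcal T$, where*

$$
\mathcal T=\frac1{p_N}+\frac{\sigma^2}{N^2\varepsilon^2}\sum_{i=1}^N\frac1{p_i}+\frac\Delta{\varepsilon^2}\big(L+\mathcal A+\mathcal B\big).\tag{7}
$$

*Proof Sketch.* For the lower bound, apply Theorem 1 to all clients and to the $k$ least available clients. For the upper bound, run one tracker on the most available clients at every step, and correct it with trackers that run less often on dyadic classes of clients. Appendix E gives the full proof. ∎

The server can also do without knowledge of the probabilities, as shown in Appendix F.

**Corollary 2.** *A server that does not know $p_1,\dots,p_N$ can find a point with $\|\nabla f\|\le\varepsilon$ within $C\mathcal T\log^C(2N\mathcal T)$ iterations, with probability at least $3/4$.*

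## 7 Performance Evaluation

Our evaluation is analytical. We compare server-side correction with a slightly stronger client that returns gradients at two models per visit, using independent samples. Let $T_2^*$ denote the optimal number of iterations in that model.

**Corollary 3.** *If all $p_i=p$, then*

$$
T_2^*\le C\left(\frac\Lambda p+\frac\Delta{\varepsilon^2}\left[L+\frac{Ls^2}{Np}+\frac{\delta\Lambda^{3/2}}{p\sqrt N}\right]\right).
$$

*For $p=1/N$, $\sigma=0$, $\delta=L/(\sqrt N\Lambda^{3/2})$ and $H\ge N\Lambda$, it follows that $T^*/T_2^*\ge cN^{1/4}\Lambda^{-3/4}$.*

*Proof.* Implement $\mathrm{Diff}(w)$ by broadcasting $w$ and $\bar w$ together until at least $m$ visits have occurred. The error bound and unbiasedness in Lemma 5 still hold, and a call takes at most $2\lceil m/(Np)\rceil$ iterations in expectation. In the proof of Lemma 6, the working samplers now cost $CM(1+\tilde s^2/(Np))$, and the other bounds remain valid. This removes the square-root term from (5). For the stated parameters, $T_2^*\le CH$, whereas Theorem 2 gives $T^*\ge cH\sqrt{N\delta/L}$. ∎

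Table 1 lists three scenarios with one active client per iteration on average. For comparison, the SAGA guarantee [5] corresponds to $N^{2/3}$ in the two noiseless rows.

**Table 1.** Iterations divided by $H$, for $p=1/N$ and $H\ge N\Lambda$, omitting logarithms.

| Scenario | One gradient per visit (optimal) | Two gradients per visit (achievable) |
|---|---|---|
| $\delta=L,\ \sigma=0$ | $N^{1/2}$ | $N^{1/2}$ |
| $\delta=L/\sqrt N,\ \sigma=0$ | $N^{1/4}$ | $1$ |
| $\delta=L,\ \sigma=N^{1/4}\varepsilon$ | $N^{5/8}$ | $N^{1/2}$ |

Theorem 3 also shows how to avoid the geometric-mean term without changing the clients. If one client is always active, then $\mathcal A\le2Ls^2$. This quantifies the value of a delegate client such as the one assumed in [10].

## 8 Conclusions

We determined the optimal rate of server-side dropout correction, up to logarithms, for all noise levels, degrees of similarity and static availability probabilities. Slowly varying deviations do speed up training, as MimiC anticipated. The server can use them only when a client returns near a model it has already seen, and this causes a polynomial loss relative to clients that compute a second gradient.

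The lower bounds use high dimension and unrestricted gradient heterogeneity. For equal probabilities, our bounds differ by up to $\log^{3/2}N$ when $\delta\log^3N>Ls$. Correlated or time-varying availability is not covered.

## Appendix A: Proof of Lemma 1

At any $z$, at most four terms of the last sum in (2) are nonzero. The $z$-derivative of that sum is thus bounded by a universal constant. Choose $B$ to exceed this constant by two.

Let $\mu=-\nabla_u\Phi$ and $\mu'=-\nabla_v\Phi$. All their entries are nonnegative, because $\Psi,\psi,\phi$ are nonnegative and nondecreasing, and $\int_0^z\beta(t-j)dt\in[0,1]$ for $j\ge1$. Also $\|\mu\|_1\le C_1$ and $\|\mu'\|_\infty\le C_1$, where $C_1$ does not depend on $R$.

The Hessian of $\Phi$ is a bounded diagonal matrix plus a matrix with $O(1)$ nonzero bounded entries. Moreover, $\|\pi_r\|\le2r$, $\|D\pi_r\|\le C$ and $\|D^2\pi_r\|\le C/r$. On $\mathcal G$, the map from a model to $(z,u,v)$ has bounded Jacobian, and its second derivatives contribute a block-diagonal matrix with bounded blocks. Hence $F$ is $C_F$-smooth.

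Each summand of $h_\Gamma$ has Hessian norm at most $C\lambda2^{-m/4}$, and at most four are nonzero for each $m$. Hence $h_\Gamma$ is $C\lambda$-smooth.

The integrand in (2) lies in $[-1,1]$, equals $-1$ for $t\le0$, and equals $1$ for $t\ge M+1$. Thus $F\ge-CM$, while $F(0)\le0$.

Now suppose $\|\nabla F\|\le1$. Since $\nabla_yF=y-D\pi_R(y)^\top\sum_j\mu_je_j$, we have $\|y\|\le1+CC_1$, and likewise for each $x_j$. Choose $R$ larger than this bound, so that $\pi_R$ is the identity near these points. Then $\|y-\sum_j\mu_je_j\|\le1$ and $\|x_j-\mu'_jq_j\|\le1$. For small $\gamma$, it follows that

$$
|u_j-\mu_j|\le2,\qquad|v_j-\mu'_j|\le2.
$$

In particular, $u_j,v_j\ge-2$. If $v_j\in[1,2]$, then $\mu'_j\ge5$ and so $v_j\ge3$, which is impossible. Hence every $a_j$ is $0$ or $1$.

Take an integer $j$ with $z\in[j-1,j]$. If $a_{j-1}=a_j$, the integrand at $z$ is $\pm1$, so $|\partial_zF|>1$. Therefore $a_{j-1}\ne a_j$, which forces $1\le j\le M+1$.

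Suppose $j\le M$. If $u_j\le2$, then $\mu_j\ge5$ and so $u_j\ge3$. Hence $u_j>2$ and $\Psi(u_j)=1$. The same argument now gives $v_j>2$, and $v_{j-1}>2$ if $j\ge2$. Thus $a_{j-1}=a_j=1$, a contradiction. So $j=M+1$ and $a_M=1$, i.e., $v_M>2$. ∎

## Appendix B: Proof of Lemma 2

Index the coordinates of a coefficient vector by the columns of $\Xi$, and let $\mathbf 1_e$ be the coordinate vector of column $e$. Treat the output as a model sent in iteration $T+1$.

**Step 1: what a report reveals.** Consider a visit $\nu$ by client $i\in\Gamma$ in iteration $t$. The products $\Xi^\top y$ and $\Xi^\top x_j$ determine the loss value and the $z$ component of the report. The $y$ component is a known multiple of $y$ plus $\Xi\alpha_\nu$, where the only entries of $\alpha_\nu$ that can be nonzero are

$$
\begin{gathered}
\alpha_\nu(e_j)=\chi(\|y\|/R)\,\partial_{u_j}\Phi,\qquad\alpha_\nu(\zeta_{i,t})=s-1,\\
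\alpha_\nu(\xi_{\Gamma,m,l})=\omega_i\lambda2^{-m/4}r_m\,\chi(z/r_m-l)\,\chi(\|y\|/r_m).
\end{gathered}
$$

Similarly, the $x_j$ component has coefficient vector $\chi(\|x_j\|/R)\,\partial_{v_j}\Phi\,\mathbf 1_{q_j}$. All coefficient vectors are determined by the products above. Let $\Pi_t$ project onto the span of the coefficient vectors from iterations before $t$.

Fix the availability sequence and the server's private randomness. In each iteration, reveal $\Xi^\top b$ for each block $b\in\{y,x_1,\dots,x_M\}$ of each model sent. Then reveal $\Xi\alpha$ for each coefficient vector $\alpha$. Every vector multiplied is a function of what was revealed earlier.

Let $P$ and $\Pi$ project onto the spans of the vectors $b$ and $\alpha$ used so far. By induction, given the revealed products, $(I-P)\Xi(I-\Pi)$ has the law of $(I-P)\Xi'(I-\Pi)$ for an independent copy $\Xi'$. Indeed, each new product reveals one orthogonal component of this isotropic Gaussian matrix.

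Apply Gram–Schmidt to the vectors $b$. A new unit vector $\hat b$ arising in iteration $t$ satisfies $\mathbb E\|(I-\Pi_t)\Xi^\top\hat b\|^2\le n_c/d$, where $n_c$ is the number of columns. There are at most $(M+1)(NT+1)$ such vectors, and neither count depends on $d$. So with probability tending to one, these squared norms sum to at most $\gamma^2$. Since the ranges of $\Pi_t$ increase, Cauchy–Schwarz gives $\|(I-\Pi_t)\Xi^\top b\|\le\gamma\|b\|$ for every block $b$ sent in iteration $t$.

Work on this event and on $\mathcal G$. For every column $e$,

$$
\|\Pi_t\mathbf 1_e\|\le\gamma\quad\Longrightarrow\quad|\langle e,\pi_R(b)\rangle|\le2R(2\gamma+\gamma)\le\tfrac12.\tag{8}
$$

**Step 2: the chain property.** We show by induction on $t$ that every model sent in stage $j\le M$ has $u_k,v_k\le1/2$ for all $k\ge j$. This implies the lemma.

By the induction hypothesis and (2), an earlier visit in stage $j'\le j$ has $\partial_{u_k}\Phi=0$ for $k>j'$ and $\partial_{v_k}\Phi=0$ for $k\ge j'$. Hence $\Pi_t\mathbf 1_{e_k}=0$ for $k>j$, and $\Pi_t\mathbf 1_{q_k}=0$ for $k\ge j$. Furthermore, $|\alpha_\nu(e_j)|\le C$, and this entry vanishes unless $\nu$ is a hit of stage $j$ with $\|y\|<2R$. By (8), it remains to prove $\|\Pi_t\mathbf 1_{e_j}\|\le\gamma$.

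**Step 3: hiding the current direction.** For each group $\Gamma$, consider vectors $g_\Gamma$ supported on its own mask and noise columns such that $\langle g_\Gamma,\alpha_\nu\rangle=\alpha_\nu(e_j)$ for all of its earlier visits. Let $U_\Gamma$ be the smaller of $1$ and the least possible $\|g_\Gamma\|^2$, with $U_\Gamma=1$ if no such vector exists. Then

$$
\|\Pi_t\mathbf 1_{e_j}\|^2\le\sum_\Gamma U_\Gamma.
$$

This is trivial if some $U_\Gamma=1$. Otherwise, $\mathbf 1_{e_j}-\sum_\Gamma g_\Gamma$ is orthogonal to every coefficient vector, and the $g_\Gamma$ have disjoint supports.

Write $D=D_{\Gamma,j}$ and $Y=Y_{\Gamma,j}$. If $D=0$, then $U_\Gamma=0$. Using the noise column of each hit when $s\ge2$, and $U_\Gamma\le1$ when $s<2$, we get

$$
U_\Gamma\le CD/s^2.\tag{9}
$$

If $D\ge2$, or if $D=1$ and another visit of $\Gamma$ has $|z-j|<4\rho$, then $Y\ge D/12$.

In the remaining case there is one hit, and we may assume that it has $\|y\|<2R$. Let $m\le m_*$ be largest such that all other visits of $\Gamma$ have $|z-j|\ge4r_m$. Let $l$ be the integer nearest to $z/r_m$ at the hit, so $0\le l\le M+2$. The column $\xi_{\Gamma,m,l}$ has a coefficient of magnitude at least $s2^{3m/4}$ at the hit. Its coefficient vanishes at all other visits, since a nonzero value requires $|z-j|<2.5r_m+2\le4r_m$. Therefore $U_\Gamma\le C2^{-3m/2}/s^2$. If $m<m_*$, some other visit has $|z-j|<8r_m$, so $Y\ge2^{-3m/2}/27$.

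In all cases, $U_\Gamma\le C\min\{D,Y\}/s^2+C2^{-3m_*/2}$. Since stage $j$ has not ended,

$$
\sum_\Gamma U_\Gamma\le Cc_1+CN2^{-3m_*/2}\le\gamma^2
$$

for small $c_1$ and large $m_*$. ∎

## Appendix C: Proof of Corollary 1

Let $F_0$ be the known function obtained from $F$ by setting $\Xi=0$, and let $G_i=F+\omega_ih_\Gamma-F_0$. On $\mathcal G$, both $G_i$ and $\nabla G_i$ are bounded independently of $d$. Add a noiseless scalar coordinate $\tau$, and give client $i$ the loss

$$
F_0+\chi(\tau/r)G_i+\tau^2/2+\omega_i\Omega\tau.
$$

For large $r$, the bounds on smoothness, similarity and the initial gap change only by constant factors, and $|\partial_\tau(\chi(\tau/r)G_i)|\le1$. If the average loss has gradient norm at most one, then $|\tau|\le2\le r$, and hence $\|\nabla F\|\le1$.

After rescaling, the local learning rates lie in $[\eta_0',1]$ for some $\eta_0'>0$. Choose $\Omega>2r$ so large that one step from $|\tau|<2r$ lands in $|\tau|>2r$, on the same side as $-\omega_i\Omega$. Each later step replaces $\tau$ by a convex combination of $\tau$ and $-\omega_i\Omega$. Thus at most one iterate of a local run has $\chi(\tau/r)\ne0$.

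The stochastic gradient at that iterate can be simulated from one report and loss value of the original instance. To do so, subtract $\nabla F_0$, multiply by $\chi(\tau/r)$, add back $\nabla F_0$, and add independent Gaussian noise to restore the variance. The loss value gives the $\tau$ component. All other steps involve only known functions. Hence a server-side algorithm can simulate the whole run, and the proof of Theorem 1 applies. ∎

## Appendix D: Proofs of Lemmas 5 and 6

**Lemma 5.** Attach an independent data sample to each pair of a poll and a client. The outputs depend on the polls only through the selected sets and these samples. By Lemma 4, the selected sets are independent of each other and of the samples.

Condition on the anchor, the model $w$, the earlier selected sets, and the sizes of the sets in the current call. Let $m'\ge m$ be the sum of these sizes. The current sets are then independent uniform subsets of the given sizes. The error has three parts.

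1. The average of $\nabla(f_i-\bar f)(w)-\nabla(f_i-\bar f)(\bar w)$ has mean zero and second moment at most $\delta^2r^2/m$.
2. The average noise at $w$ has mean zero and second moment at most $\sigma^2/m$.
3. For the noise at the anchor, condition instead on the anchor and all selected sets. Its second moment is at most $\sigma^2\sum\mu^2/m'^2$, where $\mu$ ranges over the number of times each anchor report is used in this call. If $m>n/16$, then $E=1$ and every $\mu\le1$. Otherwise, averaging over the current sets gives $\mathbb E\sum\mu^2\le m'+m'^2/n$. In both cases, this part has second moment at most $2\sigma^2/m$.

The error bound follows. In the first call, $w$ is chosen before any sample is drawn, so the third part also has conditional mean zero.

The number of selections in $\lceil m/(nq)\rceil$ matches is binomial with mean at least $m$, so it reaches $m$ with probability at least $1/2$. A call thus takes at most $2\lceil m/(nq)\rceil$ matches in expectation. A total of $X$ matches costs at most $X\lceil2b/p\rceil+(1+X/E)\lceil2a/p\rceil$ iterations.

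If $m\le n/16$, then $\mathbb EX\le2K$, and the expected cost is at most $CK(1+\sqrt{q/E}/p)$. The claim follows from $1/E\le1/K+32q$. If $m>n/16$, then $\mathbb EX\le64Km/n$, and each match costs at most $C/p$. ∎

**Lemma 6.** Note that $\delta K\ell\le2\tilde s\eta$, $\sigma\le\tilde s\eta$ and $J\le\Lambda_n$. If $2^J$ divides $l$, then $V_l$ has mean squared error at most $\eta^2$. Any other $V_l$ is such an estimate plus at most $J$ differences. By Lemma 5, each difference has mean squared error at most $45\eta^2/\Lambda_n$. These errors are orthogonal, since each comes from the first call of a new sampler. So $V_l$ has mean squared error at most $46\eta^2$. The working sampler has mean squared error at most $45\eta^2$, and $\sqrt{46}+\sqrt{45}<14$.

There are at most $2M/K$ working samplers. By Lemma 5, they cost at most

$$
CM\left(1+\frac{\tilde s^2}{np}+\frac{\tilde s}{p\sqrt{Kn}}\right).
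$$

By a Chernoff bound and a union bound, an anchor that waits for all clients costs at most $C(\Lambda_n+\tilde s^2/n)/p$ in expectation. If $K=M$, there is only one anchor, and $\tilde s\sqrt{M/n}\le1+M\tilde s^2/n$ gives (5).

Otherwise $K\ge\tilde s/\theta$, so $\tilde s/\sqrt K\le\sqrt{\theta\tilde s}$. At level $j<J$ there are at most $M/(K2^j)$ anchors. Each uses $m\le n$ and costs at most $C(1+2^j\tilde s\sqrt{\Lambda_n/n}/p)$. Summing over $j$ gives $CM(1+\theta\Lambda_n^{3/2}/(p\sqrt n))$. Finally, the number of anchors that wait for all clients is at most $M$, and also at most $1+M/(K2^J)\le1+M\theta\sqrt{\Lambda_n/n}$. Adding these costs proves (5). ∎

## Appendix E: Proof of Theorem 3

A server that knows $p_i$ can lower it by ignoring visits at random. We also use the following consequence of $k/p_{N+1-k}\le\sum_i1/p_i$:

$$
\frac1{p_{N+1-k}}\left(1+\frac{s_k^2}k+\sqrt{\frac{s_k}k}\right)\le C\left(\frac1{p_N}+\frac{\sigma^2}{N^2\varepsilon^2}\sum_i\frac1{p_i}\right).\tag{10}
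$$

**Lower bound.** Lemma 3 and $T^*\ge cH$ cover all terms except $\mathcal A$ and $\mathcal B$. Since $\sum_{k\le N}1/k\le\Lambda$, for some $k$ the $k$-th summand in (3) is at least $cHs^2/(k\Lambda)$. Solving both resulting inequalities for $T^*$ gives $T^*\ge c\mathcal A\Delta/(\Lambda\varepsilon^2)$.

For $\mathcal B$, fix $k$. Take a $k$-client instance $(\tilde f_i)$ with average $\tilde f$, smoothness and dissimilarity both $\delta_k/2$, and noise level $k\sigma/N$. Give the $k$ least available clients the losses $(N/k)\tilde f_i$, and give the others the zero loss. Then $f=\tilde f$. Each $f_i-f$ equals either $(N/k)(\tilde f_i-\tilde f)+(N/k-1)\tilde f$ or $-\tilde f$, so it is $\delta$-smooth. The noise level is $\sigma$.

Raising these $k$ probabilities to $p_{N+1-k}$ can only help the server. If $\delta_k\Delta\ge2C_0\varepsilon^2$, Theorem 1 therefore shows that $T^*$ is at least $c\Delta/\varepsilon^2$ times the $k$-th term of $\mathcal B$. Otherwise, the same conclusion follows from (10) and Lemma 3.

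**Upper bound.** Take $\eta=c\varepsilon$, $\ell=\eta/(2\Lambda L)$ and $M=\lceil\Delta/(\ell\eta)\rceil\le C\Lambda H$. Within any set of clients, deviations from the set's average are $2\delta$-smooth, so Lemma 6 applies with $2\delta$ in place of $\delta$.

Let $k_*$ attain $\mathcal A$. Run a tracker with tolerance $\eta$ on the $k_*$ most available clients, at common probability $p_{k_*}$. Denote their average loss by $\bar f_*$ and the outputs by $\hat g^*_t$.

Rank all clients from the least available, and divide them into classes of ranks $[k,2k)$ for $k=1,2,4,\dots$. Merge an incomplete last class into its predecessor. There are at most $\Lambda$ classes. The class $G$ starting at rank $k$ has $k\le|G|<3k$ and can be run at common probability $p_{N+1-k}$. Put

$$
\omega_G=\frac{|G|}N,\qquad\eta_G=\frac\eta{\Lambda\omega_G},\qquad n_G=\Big\lfloor\frac L{\delta\omega_G}\Big\rfloor\ge1.
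$$

Run a tracker with tolerance $\eta_G$ on class $G$ along $w_0,w_{n_G},w_{2n_G},\dots$. It has $\theta\le1$, because $2\delta n_G\ell\le\eta_G$. The trackers take turns and use disjoint iterations, so their internal randomness is independent. Let $t_G$ be the largest multiple of $n_G$ not exceeding $t$, and use in Step 3 the estimate

$$
\hat g_t=\hat g^*_t+\sum_G\omega_G\big(\hat g^G_{t_G}-\hat g^*_{t_G}\big).
$$

We have $f=\bar f_*+\sum_G\omega_G(\bar f_G-\bar f_*)$, and each $\bar f_G-\bar f_*$ is $2\delta$-smooth. Hence

$$
\mathbb E\|\hat g_t-\nabla f(w_t)\|\le14\eta+\sum_G\omega_G(14\eta_G+14\eta+\eta_G)\le43\eta.
$$

By (6), $\mathbb E\|\nabla f(\hat w)\|\le\varepsilon/20$ for small $c$.

By (5), the first tracker costs at most $C\Lambda^C(1/p_N+(L+\mathcal A)\Delta/\varepsilon^2)$. The tracker of class $G$ takes $M_G\le1+C\Lambda\delta_k\Delta/\varepsilon^2$ steps and has $\tilde s\le C\Lambda s_k$. It therefore costs at most

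$$
C\Lambda^C\left[\frac1{p_N}+M+\frac{M_G}{p_{N+1-k}}\left(\frac{s_k^2}k+\sqrt{\frac{s_k}k}\right)\right].
$$

By (10) and the definition of $\mathcal B$, the expected total is at most $C\Lambda^C\mathcal T$. Truncating as in Theorem 2 gives success probability at least $0.9$. ∎

## Appendix F: Proof of Corollary 2

First wait until every client has been active $\lceil C\Lambda\rceil$ times. By Chernoff bounds, with probability at least $0.99$ this takes $O(\Lambda/p_N)$ iterations and gives numbers $\hat p_i\in[p_i/8,p_i/2]$ for all $i$. Plan the algorithm of Theorem 3 for the probabilities $\hat p_i$. Its budget is $T\le C\Lambda^C\mathcal T$. It remains to accept each visit of client $i$ independently with the unknown probability $\hat p_i/p_i$.

Let $r=\lceil C\log(2NT)\rceil$. Before training, observe availability and record, for each $i$, $\lceil16T\hat p_i\rceil+r$ independent copies of the time $X_i$ needed for $r$ activations. With probability at least $0.99$, this takes $O(rT+r^2/p_N)$ iterations, and the copies outnumber each client's visits in the following $T$ iterations.

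During training, spend one unused copy on each visit, and accept the visit with probability $\min\{1,\hat p_iX_i/r\}$. We have $\mathbb EX_i=r/p_i$. Since $\hat p_i\le p_i/2$, a Chernoff bound gives $\Pr(\hat p_iX_i/r>x)\le e^{-crx}$ for $x\ge1$. The acceptance decisions are therefore independent, with probabilities within $Ce^{-cr}$ of $\hat p_i/p_i$.

The run can thus be coupled with an exact run under $(\hat p_i)$, except with probability $CNTe^{-cr}\le0.01$. That run succeeds with probability at least $0.9$, so the overall success probability exceeds $3/4$. ∎
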